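\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Set}{\mathsf{Set}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ax}{\mathfrak{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\id}{\mathsf{id}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Nat}{\mathsf{Nat}}
\newcommand{\Gr}{\mathsf{Gr}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Two}{\mathsf{Two}}
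\newcommand{\Line}{\mathsf{P}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\title{The Chase Using Kan Extensions:\\ The Expressive Power of Functorial Data Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which functors between categories of set-valued instances are composites of the data migration functors $\Delta$, $\Sigma$ and $\Pi$ over finitely presented schemas. First we prove a converse to the reduction of left Kan extensions to the chase: every functor defined by the free models of a finite cartesian theory is such a composite, with three Kan extensions in the pattern $\Pi\Sigma\Pi$. Its intermediate instances may be infinite, and this is unavoidable, since no composite that keeps them finite on finite inputs expresses directed reachability. Over finite schemas, the composites are exactly the functors presented by symmetric Datalog queries, and $\Pi\Sigma\Pi$ is again a normal form. Without restrictions, they are exactly the functors defined by effective positive analytic formulas, and any number of Kan extensions can be reduced to four, in the pattern $\Sigma\Pi\Sigma\Pi$. Each pattern is the unique shortest one for its class.
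\end{abstract}

\noindent\textbf{Keywords} Kan extensions $\cdot$ the Chase $\cdot$ Data migration $\cdot$ Cartesian theories $\cdot$ Symmetric Datalog $\cdot$ Profunctors $\cdot$ Normal forms

\section{Introduction}

{\it Functorial data migration}~\cite{Spivak} is a database language with three operations. A schema is a finitely presented category, an instance is a set-valued functor on it, and a functor $F:C\to D$ moves instances by restriction $\Delta_F$, by left Kan extension $\Sigma_F$, and by right Kan extension $\Pi_F$. These play the roles of projection, union with merging, and join. A {\it migration} is a finite sequence of such steps. In this paper we characterize, up to natural isomorphism, the functors that migrations compute, and we find how many Kan extensions they need.

\subsection{Motivation}

Meyers, Spivak and Wisnesky~\cite{MSW} show that $\Sigma_F$ is obtained from the free models of a cartesian theory, and that the chase constructs these models. This places left Kan extensions inside database theory, and it raises the opposite question: how much of the chase can be recovered from Kan extensions? There is reason to expect little. Cartesian theories include all of Datalog and all finite equational specifications, so they can feed the result of a join back into the same join without limit. A migration performs a fixed number of steps, and all of its function symbols are unary.

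A second question concerns composition. A query language is much easier to study when its expressions have a normal form. Normal forms are known for several fragments of functorial data migration, but, as the survey~\cite[\S3.4]{Survey} points out, applications can require mixtures of all three operations. One construction will answer both questions.

\subsection{Related Work}

The closest result is that of Spivak and Wisnesky~\cite{SW}. They take schemas to be finite and allow $\Sigma$ only along discrete opfibrations. For this fragment they obtain the normal form $\Sigma\Pi\Delta$, and translations to and from select-project-product-union queries with key generation. They remark that this form is not closed under composition once $\Sigma$ is unrestricted. They also observe that $\Pi$ over an infinite schema produces streams, and they propose relating such infinite queries to recursive languages like Datalog~\cite[\S4, \S5.3]{SW}. We remove both restrictions and determine the relationship with Datalog. We know of no earlier characterization or bounded normal form for general migrations, even over finite schemas.

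We draw on three other lines of work.
\begin{enumerate}
\item Proposition~\ref{higman} is an analogue for profunctors of the embedding theorems of Higman~\cite{Higman} and Murskii~\cite{Murskii}. Its proof uses Post's encoding of machines by words~\cite{Post}, and hidden sorts in the manner of Bergstra and Tucker~\cite{BT}. Goren-Roig, Meyers and Minichiello~\cite{GMM} show that finitely presented profunctors are not closed under composition; the proposition identifies their closure.
\item The power of the chase for Boolean queries is known from Rudolph and Thomazo~\cite{RT} and, under termination, from Bourgaux et al.~\cite{BCKRT}. Bergstra and Klop~\cite{BK} prove a specification theorem for parametrized data types. The equivalence of (1) and (2) in Theorem~\ref{chase} is a result of this kind; the normal form is the main point of that theorem. Our descriptions of functors by formulas are in the spirit of the interpretations of~\cite{HMMM}.
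\item Symmetric Datalog is due to Egri, Larose and Tesson~\cite{ELT07}, who proved that it cannot express directed reachability~\cite{ELT08}. Running one symmetric program inside another by carrying parameters is a device of Dalmau and Larose~\cite{DL} and Kazda~\cite{Kazda}, which we adapt in Lemma~\ref{elim}. We need the reachability bound for infinite programs. We prove it by the method of designs, which Buss and Pitassi~\cite{BP} applied to the induction principle in proof complexity.
\end{enumerate}

\subsection{Contributions}

In this paper, we:
\begin{itemize}
\item prove that the functor defined by any finite cartesian theory is a single left Kan extension, placed between a fixed right Kan extension that forms streams and a fixed one that performs a selection, with restrictions in between (Theorem~\ref{chase}); and,
\item characterize migrations over finite schemas by symmetric Datalog, and migrations whose $\Pi$ steps are conjunctive queries by its bounded-width infinite version, with normal form $\Pi\Sigma\Pi$ in both cases (Theorem~\ref{symmetric}); and,
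\item characterize arbitrary migrations, with normal form $\Sigma\Pi\Sigma\Pi$ (Theorem~\ref{analytic}); and,
\item prove that these normal forms are the unique shortest ones (Theorem~\ref{optimal}); and,
\item prove that no migration whose intermediate instances are finite on finite inputs expresses directed reachability (Theorem~\ref{noreach}).
\end{itemize}
As in~\cite{MSW}, instances consist of labelled nulls only; we do not treat constants or attributes.

\subsection{Outline}

Section~\ref{review} fixes notation. Section~\ref{specs} describes functors by generators and conditional relations, and shows how to trade all conditions for one selection. Section~\ref{prof} shows that an enumerable set of unary equations can be imposed by one left Kan extension. Section~\ref{normal} combines these facts to obtain the normal forms, and Section~\ref{lower} contains the lower bounds. We assume familiarity with Kan extensions~\cite{Riehl} and basic computability theory~\cite{Rogers}, and we abbreviate ``computably enumerable'' to ``c.e.''

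\subsection{Review of Functorial Data Migration}\label{review}

A {\it schema} is a finitely presented category. Its objects are {\it tables} and its generating morphisms are {\it edges}. It is {\it finite} if it has finitely many morphisms. The terminal schema is written $1$. A {\it $C$-instance} is a functor $C\to\Set$; its elements are {\it rows}, and it is {\it finite} if it has finitely many rows. For $F:C\to D$, the functor $\Delta_F:\Set^D\to\Set^C$ is precomposition, and $\Sigma_F\dashv\Delta_F\dashv\Pi_F$.

An instance can be presented by generators $\gamma$, each assigned to a table, and relations $v\gamma=v'\gamma'$, where $v,v'$ are paths. It is {\it free} if no relations are needed.

\begin{lemma}\label{table}
Suppose each member of a set of generators names a row of $Y$, and every row is named. Then $Y$ is presented by these generators and all true equations $v\gamma=\gamma'$ in which $v$ is an edge or an identity.
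\end{lemma}
\begin{proof}
The equations for edges reduce every expression to a generator. The equations for identities identify any two generators that name the same row.
\end{proof}

\begin{definition}
A {\it migration} from $C$ to $D$ is a composable finite sequence of functors $\Delta_F$, $\Sigma_F$, $\Pi_F$, each $F$ a functor between schemas, leading from $\Set^C$ to $\Set^D$. It {\it computes} every functor naturally isomorphic to its composite. Its {\it type} is the word in $\Sigma$ and $\Pi$ left after deleting the $\Delta$ steps, with the first step on the right.

A migration is {\it finite} if all of its schemas are finite. A step $\Pi_F$ with $F:A\to E$ is {\it conjunctive} if each $A$-instance $E(e,F-)$ is finitely presented. A migration is {\it conjunctive} if all of its $\Pi$ steps are.
\end{definition}

Since $\Pi_FY(e)=\Set^A(E(e,F-),Y)$, each output table of a conjunctive step is the solution set of finitely many equations in finitely many variables. Finite migrations are conjunctive.

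\begin{definition}
A {\it profunctor} from $A$ to $E$ is an instance $M$ on $A^{\rm op}\times E$. We write its action on $m\in M(a,e)$ as $v\,m\,u$, for $u:a'\to a$ and $v:e\to e'$. It induces adjoint functors
\[
L_MY=\int^{a}Y(a)\times M(a,-),\qquad (R_MZ)(a)=\Set^E(M(a,-),Z),
\]
with $L_M:\Set^A\to\Set^E$ on the left. We call $M$ {\it enumerable} if it has a c.e.\ presentation.
\end{definition}

If $M$ has generators $g\in M(a_g,e_g)$ and relations $v\,g\,u=v'g'u'$, then $L_MY$ has generators $g(y)$ for $y\in Y(a_g)$ and relations $v\,g(uy)=v'g'(u'y)$. The elements of an enumerable profunctor are named by expressions $v\,g\,u$, and equality of expressions is c.e. It follows from the coend formula that enumerable profunctors are closed under composition. Composition of profunctors corresponds to composition of the functors $L_M$, and in the opposite order to that of the $R_M$. For $F:A\to E$ we have
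\begin{equation}\label{steps}
\Sigma_F\cong L_{E(F-,-)},\qquad \Delta_F\cong L_{E(-,F-)}\cong R_{E(F-,-)},\qquad \Pi_F\cong R_{E(-,F-)},
\end{equation}
and both profunctors here are finitely presented. Consequently, if $F:A\to B$ and $G:E\to B$, then
\begin{equation}\label{cospan}
M\cong B(F-,G-)\quad\text{implies}\quad L_M\cong\Delta_G\Sigma_F\ \text{ and }\ R_M\cong\Delta_F\Pi_G .
\end{equation}

One choice of $B$ is the {\it collage} of $M$: the disjoint union of $A$ and $E$, with $M(a,e)$ as the set of morphisms $a\to e$. It is finite when $A$, $E$ and $M$ are. If each $M(a,-)$ is finitely presented, then the collage is a schema and $\Pi_G$ is conjunctive. Indeed, we can present it by the presentations of $A$, $E$ and the $M(a,-)$, with one more equation for each generator $m$ of $M(a,-)$ and each edge $u:a'\to a$, expressing $mu$ through the generators of $M(a',-)$.

A {\it cartesian theory} is a set of axioms $\forall\bar x.\,\phi(\bar x)\Rightarrow\exists!\bar y.\,\psi(\bar x,\bar y)$ in a many-sorted relational signature, where $\phi$ and $\psi$ are finite conjunctions of atoms. We use the following facts from~\cite[\S2.2, \S3.2]{MSW}. The instances on a schema are the models of a finite cartesian theory, in which edges are represented by their graphs. Every structure $X$ has a {\it free model}, that is, a model that is initial among models receiving a morphism from $X$. This model is the colimit of any fair chase sequence starting at $X$.

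\begin{definition}
A functor $T:\Set^C\to\Set^D$ is {\it chase-definable} if there is a finite cartesian theory $\ax$, containing disjoint copies of the theories of $C$ and $D$, such that $TX$ is naturally isomorphic to the $D$-part of the free model of $\ax$ on $X$. Here all sorts and relations outside $C$ are initially empty. The chase is not required to terminate.
\end{definition}

\section{Functors by Generators and Relations}\label{specs}

In this section we set up a syntax for functors between categories of instances. We:
\begin{itemize}
\item define specifications and programs, at three levels of generality (Section~\ref{defs}); and,
\item reduce every specification to an equational one followed by a selection (Section~\ref{conds}); and,
\item show that each level is closed under the appropriate migrations (Section~\ref{closure}).
\end{itemize}

\subsection{Running Example}\label{example}

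Let $\Gr$ be the finite schema with tables $\op{V},\op{Arc},\op{Start},\op{End}$ and edges
\[
\op{from},\op{to}:\op{Arc}\to\op{V},\qquad \op{at}:\op{Start}\to\op{V},\qquad \op{at}:\op{End}\to\op{V}.
\]
Its instances are directed graphs with marked start and end vertices. Let $\Line_n$ be the directed path with $n$ arcs, marked at its first and last vertex. Define $\Reach:\Set^{\Gr}\to\Set$ by letting $\Reach(X)$ be a point if $X$ has a directed walk from a start to an end, and empty otherwise. The usual Datalog program shows that $\Reach$ is chase-definable, by a theory whose chase terminates on finite inputs.

A left Kan extension merges rows, and merging is symmetric, so undirected connectivity is easy to express. The difficulty with $\Reach$ is to respect the direction of the arcs.

\subsection{Specifications and Programs}\label{defs}

Fix an input schema $C$. A {\it context} $\bar x$ is a finite list of distinct variables, each assigned to a table of $C$, and $X^{\bar x}$ is the corresponding product of tables of $X$. A {\it term} is a path applied to a variable. A {\it query} $\phi(\bar x)$ is a subfunctor of $X\mapsto X^{\bar x}$; it is {\it trivial} if it is the whole functor.

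\begin{definition}
A {\it specification} $\cS$ from $C$ to $E$ consists of
\begin{itemize}
\item {\it generators} $g$, each with a context $\bar x_g$, a table $e_g$ of $E$, and a query $\phi_g(\bar x_g)$ called its {\it domain}; and,
\item {\it relations} $\psi(\bar x)\Rightarrow v\,g(\bar s)=v'g'(\bar s')$, where $\bar s,\bar s'$ are lists of terms in the context $\bar x$, the paths $v,v'$ of $E$ have a common target, and the {\it condition} $\psi$ is a query that implies $\phi_g(\bar s)$ and $\phi_{g'}(\bar s')$.
\end{itemize}
It denotes a functor $\den{\cS}:\Set^C\to\Set^E$. The instance $\den{\cS}X$ has generators $g(\bar a)$ for $\bar a\in\phi_g(X)$, and each relation is imposed at every tuple in $\psi(X)$. We call $\cS$ {\it equational} if all domains and conditions are trivial. Its {\it width} is the supremum of the lengths of its contexts.
\end{definition}

\begin{definition}
A {\it program} is an equational specification $\cP$ from $C$ to $1$ with two distinguished generators: $\top$, whose context is empty, and $\goal$. It {\it defines} the query $\{\bar a\mid\goal(\bar a)=\top\text{ in }\den{\cP}X\}$.
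\end{definition}

Thus a program builds an undirected graph whose vertices are the expressions $P(\bar a)$, and asks which goal vertices are connected to $\top$.

\begin{definition}
There are three {\it levels}. A family of specifications is
\begin{itemize}
\item {\it enumerable} if its members, with their generators and relations, can be computably enumerated;
\item {\it bounded} if it is enumerable and the widths of its members have a common finite bound;
\item {\it finite} if the schemas are finite and there are finitely many generators and relations in all.
\end{itemize}
A family of queries has level $\lambda$ if it is defined by a family of programs of level $\lambda$. A specification has level $\lambda$ if its domains and conditions are given by programs which, together with it, form a family of level $\lambda$. A functor has level $\lambda$ if it is isomorphic to $\den{\cS}$ for such a specification $\cS$. At the finite level we use one chosen path for each morphism.
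\end{definition}

\begin{example}\label{history}
The following enumerable program, with one generator $W_n$ of arity $n+1$ for each $n\geq0$, holds exactly when $\Reach(X)\neq\varnothing$:
\[
\top=W_0(\op{at}\,s),\qquad W_n(\bar v,\op{from}\,e)=W_{n+1}(\bar v,\op{from}\,e,\op{to}\,e),\qquad W_n(\bar v,\op{at}\,t)=\goal .
\]
Here $s$, $e$, $t$ range over $\op{Start}$, $\op{Arc}$, $\op{End}$. Until it meets $\goal$, a chain of equations beginning at $\top$ visits only $\top$ and lists of vertices that are directed walks from a start. Using the middle equation backwards merely undoes the last step. This is the history device of reversible computation~\cite{Bennett}, and it needs unbounded width.
\end{example}

\subsection{Eliminating Conditions}\label{conds}

All constructions in the rest of this section are computable, and the width of the result is bounded in terms of the widths of the ingredients. They therefore apply to families as well.

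\begin{lemma}\label{elim}
Let $\cS$ be a specification of level $\lambda$ with trivial domains. There is an equational specification $\cS'$ of level $\lambda$, containing the generators of $\cS$, such that $g(\bar a)\mapsto g(\bar a)$ defines a natural map $\den{\cS}X\to\den{\cS'}X$ which is the inclusion of a summand with free complement.
\end{lemma}
\begin{proof}
Let $\rho$ be a relation $\psi(\bar x)\Rightarrow l(\bar x)=r(\bar x)$ between expressions in table $e$, and let $\cP$ define $\psi$, using variables disjoint from $\bar x$. For each generator $P(\bar y)$ of $\cP$, add a generator $P^\rho(\bar x;\bar y)$ in table $e$. For each equation $P(\bar s)=Q(\bar t)$ of $\cP$, add the equation $P^\rho(\bar x;\bar s)=Q^\rho(\bar x;\bar t)$. Then replace $\rho$ by
\begin{equation}\label{ends}
\top^\rho(\bar x)=l(\bar x),\qquad \goal^\rho(\bar x;\bar x)=r(\bar x).
\end{equation}
Doing this for every $\rho$ gives $\cS'$.

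Fix $X$, $\rho$ and $\bar a\in X^{\bar x}$. The copied equations reduce the generators $P^\rho(\bar a;-)$ to one generator for each element of $\den{\cP}X$. These occur in only two other relations, namely \eqref{ends} at $\bar a$. If $\psi(\bar a)$ holds, both relations concern the same generator, and eliminating it leaves $l(\bar a)=r(\bar a)$. If $\psi(\bar a)$ fails, they are definitions of two different generators, and eliminating those leaves no relation. Different pairs $(\rho,\bar a)$ involve disjoint sets of new generators, so all eliminations can be made at once. What remains is the presentation of $\den{\cS}X$, together with generators that occur in no relation.
\end{proof}

\begin{lemma}\label{logic}
The queries of level $\lambda$ include the trivial queries and the equations between terms. They are closed under substitution of terms and under binary conjunction. If the $\psi_i(\bar x,\bar y_i)$ form a family of level $\lambda$, then $\bigvee_i\exists\bar y_i.\,\psi_i$ has level $\lambda$.
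\end{lemma}
\begin{proof}
The equation $\goal(\bar x)=\top$ defines a trivial query, and $\goal(x,x)=\top$ defines equality. To substitute terms $\bar s(\bar x)$, add a new goal with the equation $\goal'(\bar x)=\goal(\bar s)$. Conjunction is expressed by the two relations
\[
\psi_1(\bar x)\Rightarrow\top=P(\bar x),\qquad \psi_2(\bar x)\Rightarrow P(\bar x)=\goal(\bar x),
\]
and the last operation by the relations $\psi_i(\bar x,\bar y_i)\Rightarrow\top=\goal(\bar x)$. Lemma~\ref{elim} turns these into programs without changing which equations $\goal(\bar a)=\top$ hold.
\end{proof}

A {\it symmetric Datalog} program~\cite{ELT07} is a linear Datalog program which, along with each recursive rule $P(\bar y)\leftarrow Q(\bar z)\wedge\phi$, contains $Q(\bar z)\leftarrow P(\bar y)\wedge\phi$. Let its variables range over the tables of $C$, and let the graphs of the edges be its input relations. For finite $C$, {\it the queries of finite level are exactly the symmetric Datalog queries}. In one direction, name the subterms of each equation by variables and read it as a pair of rules, with $\top$ as a fact. In the other, read a pair of rules as $\phi\Rightarrow P(\bar y)=Q(\bar z)$ and a non-recursive rule as $\phi\Rightarrow P(\bar y)=\top$, and apply Lemmas~\ref{elim} and~\ref{logic}.

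Similarly, {\it the enumerable queries are exactly the c.e.\ unions of conjunctive queries}. One inclusion is Lemma~\ref{logic}. For the other, the existence of a chain from $\top$ to $\goal(\bar a)$ that uses a given sequence of equations in given directions is a conjunctive query.

Lemma~\ref{elim} introduces unwanted rows, but they are free, and this lets us remove them all at once. Let $\Par$ be the schema with two parallel edges $\alpha,\beta:0\to1$. Let
\[
\Sel:\Set^{D\times\Par}\to\Set^D,\qquad (\Sel\,Y)(d)=\{y\in Y(d,0)\mid\alpha y=\beta y\}
\]
be the right Kan extension along the projection $D\times\Par\to D$. It is a conjunctive step.

\begin{proposition}\label{select}
Every functor $T:\Set^C\to\Set^D$ of level $\lambda$ is isomorphic to $\Sel\circ\den{\cS'}$ for an equational specification $\cS'$ of level $\lambda$.
\end{proposition}
\begin{proof}
Take a specification of $T$ and make its domains trivial. The result denotes $TX+JX$, where $JX$ is free on the $g(\bar a)$ with $\bar a\notin\phi_g(X)$, since these occur in no relation. Place this specification in $D\times\{0\}$ and add the relations $\phi_g(\bar x)\Rightarrow\alpha\,g(\bar x)=\beta\,g(\bar x)$. We obtain the $(D\times\Par)$-instance
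\[
TX+JX\ \rightrightarrows\ TX+JX+JX,
\]
in which $\alpha$ and $\beta$ agree on $TX$ and send $JX$ to different copies. Its selection is $TX$. Now apply Lemma~\ref{elim}. The functor $\Sel$ preserves sums, and it is empty on free instances, where $\alpha$ and $\beta$ have disjoint images. So $\Sel$ takes the natural map of that lemma to an isomorphism.
\end{proof}

\subsection{Closure Under Migration}\label{closure}

\begin{lemma}\label{equality}
Let $\cS$ have level $\lambda$. As $g,g'$ range over its generators and $v,v'$ over paths with a common target, the queries
\[
\phi_g(\bar x)\ \wedge\ \phi_{g'}(\bar x')\ \wedge\ \big(v\,g(\bar x)=v'g'(\bar x')\text{ in }\den{\cS}X\big)
\]
form a family of level $\lambda$.
\end{lemma}
\begin{proof}
Making the domains trivial and applying Lemma~\ref{elim} embeds $\den{\cS}$ in the functor of an equational specification. By Lemma~\ref{logic} we may therefore assume that $\cS$ is equational.

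Let $e$ be the common target. The table $(\den{\cS}X)(e)$ is given by an equational specification from $C$ to $1$. It has a generator $[wh]$ for each generator $h$ of $\cS$ and each path $w:e_h\to e$. Its equations identify $[wh]$ with $[w'h]$ when $w=w'$ in the schema, and include the equations of $\cS$ postcomposed with all paths into $e$. Give every generator the extra arguments $\bar x$, which every equation leaves unchanged. Add a new generator $\top$ with the equation $\top=[vg](\bar x;\bar x)$, and take $[v'g'](\bar x;\bar x')$ as the goal.

The graph of this program consists of one copy of the previous graph for each $\bar a$, attached to $\top$ at the single vertex $[vg](\bar a;\bar a)$. So $[v'g'](\bar a;\bar a')$ is connected to $\top$ exactly when $v\,g(\bar a)=v'g'(\bar a')$.
\end{proof}

\begin{proposition}\label{closed}
Every finite migration computes a functor of finite level, and every conjunctive migration computes a functor of bounded level.
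\end{proposition}
\begin{proof}
We use induction on the number of steps. The identity has generators $g_c(x)$ and equations $f\,g_c(x)=g_{c'}(fx)$ for the edges $f:c\to c'$. The functor $\Sigma_F$ preserves colimits and representables, so $\Sigma_F\den{\cS}$ is specified by applying $F$ to the output tables and paths of $\cS$.

By \eqref{steps}, the remaining steps have the form $R_M$ with each $M(k,-)$ finitely presented. A row of $(R_MY)(k)$ is then a tuple $(y_1,\dots,y_{n_k})$ of rows of $Y$ satisfying a fixed finite set of equations. An edge $u:k\to k'$ computes each entry of its value by applying a fixed path to one of the $y_i$.

Let $Y=\den{\cS}X$. Introduce a generator $\tau$ in table $k$ for each list $(v_1g_1,\dots,v_{n_k}g_{n_k})$ of expressions in the appropriate tables. Its context is the concatenation of the contexts of the $g_i$. Its domain says that the arguments lie in the domains $\phi_{g_i}$ and that the resulting tuple satisfies the equations for $k$. For each edge or identity $u$ and each $\tau,\tau'$, impose $u\,\tau(\bar x)=\tau'(\bar x')$ under the condition that both sides are defined and equal in $R_MY$. By Lemma~\ref{table} this specifies $R_M\den{\cS}$. Each domain and condition is a conjunction of boundedly many substitution instances of queries from Lemma~\ref{equality}, so the level is preserved.
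\end{proof}

\section{Enumerable Profunctors as Kan Extensions}\label{prof}

The collage of an enumerable profunctor need not be finitely presented. In this section we replace it by a schema. An embedding $M\subseteq B(F-,G-)$ would not be enough for \eqref{cospan}, so we simulate a machine in a way that creates no additional morphisms.

\begin{lemma}\label{machine}
Let $Q_1,\dots,Q_m\subseteq\NN^2$ be nonempty c.e.\ relations. There is a schema $H$ with tables $*$ and $\Nat$, a bijection $H(*,\Nat)\cong\NN$, and morphisms $l_i,r_i:\Nat\to\Nat$ such that $Q_i=\{(l_in,r_in)\mid n\in\NN\}$.
\end{lemma}
\begin{proof}
First consider one relation $Q$. Choose a deterministic Turing machine, with one one-way infinite tape and a special state $q_!$, that runs forever from the blank tape and enumerates $Q$ as follows. It enters $q_!$ only with its head at the left end, and the pairs
\[
(\text{number of letters }a\text{ on the tape},\ \text{number of letters }b\text{ on the tape})
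\]
at those moments are exactly the members of $Q$. Write configurations as words ${\triangleright}\,w_1\,q\,w_2\,{\triangleleft}$ over a finite alphabet $\Gamma$, and let $w_0$ be the initial one. A step replaces the unique three-letter factor that has a state in the middle, according to one of finitely many instructions $u\to u'$ with distinct left sides. Fix a word $w_*=a^ib^j$ with $(i,j)\in Q$.

Consider the sets $Y(*)=\{\bullet\}$, $Y(\Nat)=\NN$ and $Y(\op{Word})=\Gamma^*$. Their {\it constructors} are $0:*\to\Nat$, the successor, the empty word $*\to\op{Word}$, and the operations $w\mapsto\gamma w$ for $\gamma\in\Gamma$. Define further functions as follows. The function $s$ applies an instruction at the leftmost possible place, if there is one. The function $k$ is constant with value $w_*$. The function $o$ removes the prefix ${\triangleright}q_!$ if it is present and returns $w_*$ otherwise. The functions $\#_a,\#_b$ count letters, and $c(n)=s^n(w_0)$. They satisfy
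\begin{align*}
s(uw)&=u'w\ \text{ for an instruction }u\to u', & s(\gamma\gamma'\gamma''w)&=\gamma\,s(\gamma'\gamma''w)\ \text{ for other triples},\\
o({\triangleright}q_!w)&=w, & o(\gamma\gamma'w)&=k(w)\ \text{ for other pairs},\\
\#_a(aw)&=\#_a(w)+1, & \#_a(\gamma w)&=\#_a(w)\ \text{ for }\gamma\neq a,\\
c(n+1)&=s(c(n)), & k(\gamma w)&=k(w),
\end{align*}
and likewise for $\#_b$. Each equation has the same single variable on both sides, so it is a path equation. Let $H$ have the constructors and these functions as edges. Its equations are those above, together with the equations between paths from $*$ that give $c(0)$ and the values of $s,k,o,\#_a,\#_b$ on words of length at most two.

Then $Y$ is an $H$-instance, and $\bullet$ determines a morphism $H(*,-)\to Y$. Each of $s,k,o,\#_a,\#_b,c$, applied to a path of constructors from $*$, is provably equal to a path of constructors; this follows, in the order listed, by induction on the argument. Hence every path from $*$ equals a path of constructors. These correspond bijectively to the rows of $Y$, so $H(*,-)\cong Y$. Put $l=\#_a\circ o\circ c$ and $r=\#_b\circ o\circ c$.

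For several relations, use one table $\op{Word}$ for each and share $*$ and $\Nat$. The argument is unchanged.
\end{proof}

\begin{proposition}\label{higman}
For every enumerable profunctor $M$ from a schema $A$ to a schema $E$, there are a schema $B$ and functors $F:A\to B$, $G:E\to B$ with $M\cong B(F-,G-)$. Hence $L_M$ is computed by a migration of type $\Sigma$, and $R_M$ by one of type $\Pi$.
\end{proposition}
\begin{proof}
Whenever $M(a,e)\neq\varnothing$, choose a surjection $\nu_{a,e}:\NN\to M(a,e)$ by computably listing expressions. For such $(a,e)$, and for $u:a'\to a$ and $v:e\to e'$, each an edge or an identity, the relation
\[
Q_{u,v}=\{(i,j)\mid v\,\nu_{a,e}(i)\,u=\nu_{a',e'}(j)\}
\]
is nonempty and c.e. Apply Lemma~\ref{machine} to these finitely many relations. Form $B$ from the disjoint union of $A\times H$ and $E$ by adding an edge $\nu_{a,e}:(a,\Nat)\to e$ for each such $(a,e)$, and the equations
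\[
v\circ\nu_{a,e}\circ(u,l_{u,v})=\nu_{a',e'}\circ(\id_{a'},r_{u,v}).
\]
Let $Fa=(a,*)$, and let $G$ be the inclusion.

No edge leads from $E$ back to $A\times H$. A path from $Fa_0$ to $Ge_0$ therefore uses exactly one new edge, and has the form $v_0\circ\nu_{a,e}\circ(u_0,i)$ with $i\in H(*,\Nat)=\NN$. It follows that $B(F-,G-)$ is the profunctor with generators $\nu_{a,e}(i)$ and relations
\[
v\,\nu_{a,e}(l_{u,v}n)\,u=\nu_{a',e'}(r_{u,v}n)\qquad(n\in\NN).
\]
These are exactly the true equations recorded by the $Q_{u,v}$, so they present $M$ by Lemma~\ref{table}. The last statement is \eqref{cospan}.
\end{proof}

\begin{corollary}
The migrations without $\Pi$ compute exactly the functors $L_M$ with $M$ enumerable, and those without $\Sigma$ exactly the functors $R_M$ with $M$ enumerable. The composites of finitely presented profunctors are exactly the enumerable profunctors, and two factors suffice.
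\end{corollary}
\begin{proof}
Combine \eqref{steps} with Proposition~\ref{higman}, noting that $B(F-,G-)$ is the composite of $B(F-,-)$ and $B(-,G-)$.
\end{proof}

\section{Normal Forms for Migrations and Chases}\label{normal}

\subsection{Summary of New Results}

In each row of the following table, the first two columns describe the same class of functors. By Theorem~\ref{optimal}, the third column is the unique shortest type that suffices for the class.

\begin{center}
\begin{tabular}{llll}
Computed by & Specified by & Type & \\\hline
finite migrations & symmetric Datalog (finite level) & $\Pi\Sigma\Pi$ & Theorem~\ref{symmetric}\\
conjunctive migrations & programs of bounded level & $\Pi\Sigma\Pi$ & Theorem~\ref{symmetric}\\
cartesian chases & programs of enumerable level & $\Pi\Sigma\Pi$ & Theorem~\ref{chase}\\
all migrations & analytic formulas & $\Sigma\Pi\Sigma\Pi$ & Theorem~\ref{analytic}
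\end{tabular}
\end{center}

\subsection{Tuples, Lists and Streams}

Proposition~\ref{higman} handles equations in one variable. To apply it to an equational specification, we pack each context into a single row.

A {\it stack algebra} over a $C$-instance $X$ has, for each table $c$, an additional set $X(c^+)$ and operations
\[
\op{one}:c\to c^+,\qquad \op{cons}:c\times c^+\to c^+,\qquad \op{head}:c^+\to c,\qquad \op{tail}:c^+\to c^+
\]
such that
\begin{equation}\label{stack}
\begin{aligned}
\op{head}(\op{one}\,x)&=x, &\qquad \op{head}(\op{cons}(x,z))&=x,\\
\op{tail}(\op{one}\,x)&=\op{one}\,x, & \op{tail}(\op{cons}(x,z))&=z.
\end{aligned}
\end{equation}
We use two examples: nonempty finite lists, and infinite streams, with $\op{one}\,x$ the constant stream.

\begin{definition}
Let $C$ have $n$ tables. The tables of the schema $K_C$ are the lists of at most $2n+1$ sorts of the form $c$ or $c^+$; we call their entries {\it registers}. There is an edge $\rho\to\rho'$ for each well-sorted way of assigning to every register of $\rho'$ either a register of $\rho$, or a single edge of $C$ or stack operation applied to registers of $\rho$. There are no equations. A stack algebra gives a $K_C$-instance whose table $\rho$ is the product of the sets named in $\rho$. The two examples give functors
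\[
\List,\ \Str:\Set^C\to\Set^{K_C}.
\]
\end{definition}

We have $\Str\cong R_M$, where $M(\rho,-)$ is free on one generator for each register $c$ and a sequence of generators for each register $c^+$. Edges act by computable substitutions, so $M$ is enumerable. By Proposition~\ref{higman}, $\Str$ is computed by a migration of type $\Pi$ that depends only on $C$.

\begin{proposition}\label{pack}
Let $\cS$ be an equational specification from $C$ to $E$.
\begin{enumerate}
\item If $\cS$ is enumerable, there is an enumerable profunctor $N$ with $\den{\cS}\cong L_N\circ\List\cong L_N\circ\Str$.
\item If $\cS$ is bounded, then $\den{\cS}$ is computed by a conjunctive migration of type $\Sigma\Pi$. If $\cS$ is finite, the migration can be taken to be finite.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $Y$ be $\List\,X$ or $\Str\,X$. For a context $\bar x$, let $\rho_{\bar x}$ have one register $c^+$ for each table $c$ that occurs in $\bar x$. Define $\op{pack}:X^{\bar x}\to Y(\rho_{\bar x})$ by listing the values of each sort with $\op{one}$ and $\op{cons}$. Define $\op{read}:Y(\rho_{\bar x})\to X^{\bar x}$ by reading the required number of entries with $\op{head}$ and $\op{tail}$. By \eqref{stack}, $\op{read}\circ\op{pack}=\id$.

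A list of terms $\bar s$ gives a map $X^{\bar x}\to X^{\bar y}$. We claim that $\op{pack}\circ\bar s\circ\op{read}$ is the action of a path $\langle\bar s\rangle:\rho_{\bar x}\to\rho_{\bar y}$, computable from $\bar s$ and the two contexts, and independent of $Y$. Keep the input registers unchanged while building the output registers from their last entries to their first. To produce an entry, copy the relevant input register to a scratch register, apply $\op{tail}$ as often as needed, then $\op{head}$, then the edges of the term. Move the result to the output with $\op{one}$ or $\op{cons}$. At the end, discard all but the output. This uses at most $2n+1$ registers, as required.

Let $N$ have a generator $g\in N(\rho_{\bar x_g},e_g)$ for each generator of $\cS$. Its relations are $g=g\langle\bar x_g\rangle$, and $v\,g\langle\bar s\rangle=v'g'\langle\bar s'\rangle$ for each equation $v\,g(\bar s)=v'g'(\bar s')$ of $\cS$. In $L_NY$, the first kind of relation says $g(y)=g(\op{pack}\,\op{read}\,y)$. It eliminates all generators except the $g(\op{pack}\,\bar a)$, one for each $\bar a\in X^{\bar x_g}$. The second kind, at the row $y$, becomes the equation of $\cS$ at $\op{read}\,y$. Since $\op{read}$ is onto, we recover the presentation of $\den{\cS}X$. The isomorphism is natural because $\op{pack}$ is.

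2. Let $k$ be the width of $\cS$. Let $K$ be defined like $K_C$, but with at most $k$ registers and no sorts $c^+$. The functor $X\mapsto(X^{\bar x})_{\bar x\in K}$ is $R_M$, where each $M(\bar x,-)$ is free on finitely many generators. By the collage construction it is computed by a conjunctive migration of type $\Pi$. Every list of at most $k$ terms is a path of $K$: first copy the variables, then apply edges. Reading the equations of $\cS$ as relations between such paths gives an enumerable $N$ with $\den{\cS}\cong L_NR_M$, and Proposition~\ref{higman} applies.

If $\cS$ is finite, take for $K$ the finite category whose objects are the lists of at most $k$ tables and whose morphisms are the lists of terms, up to equality in $C$. Then $M$ and $N$ are finitely generated over finite categories. Both are thus finite, and we use their collages.
\end{proof}

\subsection{The Chase Using Kan Extensions}

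\begin{theorem}\label{chase}
For schemas $C,D$ and a functor $T:\Set^C\to\Set^D$, the following are equivalent:
\begin{enumerate}
\item $T$ is chase-definable;
\item $T$ has enumerable level;
\item $T\cong\Sel\circ\Delta_G\circ\Sigma_F\circ\List$ for a schema $B$ and functors $F:K_C\to B$, $G:D\times\Par\to B$.
\end{enumerate}
When these hold, $F$ and $G$ can be chosen so that also
\[
T\ \cong\ \Sel\circ\Delta_G\circ\Sigma_F\circ\Str .
\]
In particular, every chase-definable functor is computed by a migration of type $\Pi\Sigma\Pi$.
\end{theorem}
\begin{proof}
$1\to2$. Let $\ax$ define $T$. Each existential variable of an axiom $\phi(\bar x)\Rightarrow\exists!\bar y.\,\psi$ determines, in every model, a partial function of $\bar x$ with domain $\phi$. Its graph is defined by an existentially quantified conjunction of atoms. Call a composite of these functions, with variables in the tables of $C$, a {\it Skolem term}.

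In the free model on $X$, the values of Skolem terms at rows of $X$ form an induced substructure that contains the image of $X$ and satisfies $\ax$. By freeness its inclusion has a section, so it is the whole model. Thus every row of $TX$ is such a value.

For Skolem terms $t,t'$ with values in tables of $D$, and an edge or identity $v$, let $\theta(\bar x,\bar x')$ say that $t(\bar x)$ and $t'(\bar x')$ are defined and $v\,t(\bar x)=t'(\bar x')$. This is an existentially quantified conjunction, so it is preserved by morphisms. It therefore holds at $(\bar a,\bar a')$ in the free model exactly when it holds at the image of that tuple in every model receiving a morphism from $X$. By compactness, this happens exactly when $X$ satisfies $\exists\bar y.\,\phi(\bar a,\bar a',\bar y)$ for some finite conjunction $\phi$ of $C$-atoms such that $\ax$ entails $\forall\bar x\,\bar x'\bar y.\,\phi\Rightarrow\theta$. The set of such $\phi$ is c.e., uniformly in $t,t',v$. By Lemma~\ref{logic} the resulting queries form an enumerable family.

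Take the Skolem terms with values in $D$ as generators, with domains ``$t(\bar x)=t(\bar x)$'', and impose $v\,t(\bar x)=t'(\bar x')$ under the condition just described. By Lemma~\ref{table}, this specifies $T$.

$2\to3$. By Propositions~\ref{select} and~\ref{pack}, $T\cong\Sel\circ L_N\circ\List\cong\Sel\circ L_N\circ\Str$ with $N$ enumerable. By Proposition~\ref{higman}, $L_N\cong\Delta_G\Sigma_F$. This also proves the statement about $\Str$.

$3\to1$. We extend the theory of $C$ in four layers, representing total functions by their graphs.
\begin{itemize}
\item[(a)] Add the sorts $c^+$, the stack operations, and the equations \eqref{stack}.
\item[(b)] Add the theory of $K_C$, with projections from each table to its registers. Add axioms saying that every tuple of values comes from a unique row, and that each edge has the prescribed components.
\item[(c)] Add the theory of $B$, and a natural transformation from the $K_C$-part to $\Delta_F$ of the $B$-part. This is the cograph theory of~\cite[\S2.4]{MSW}.
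\item[(d)] Add the theory of $D$, with functions $i_d:d\to G(d,0)$ that are natural in $d$ and satisfy $\alpha\,i_dz=\beta\,i_dz$. Add the axioms $\alpha y=\beta y\Rightarrow\exists!z.\ i_dz=y$.
\end{itemize}
This is a finite cartesian theory. For each $X$, it has a model consisting of $X$, the nonempty lists over $X$, $\List\,X$, $\Sigma_F\List\,X$ with the unit of the adjunction, and $\Sel\,\Delta_G\Sigma_F\List\,X$. A morphism from $X$ to any other model extends uniquely over the four layers. For (a) we use recursion on lists, and \eqref{stack} shows that the extension preserves $\op{head}$ and $\op{tail}$. For (b), (c) and (d) we use the universal properties of products, of $\Sigma_F\dashv\Delta_F$, and of equalizers. So this model is free on $X$, and its $D$-part is $TX$.
\end{proof}

The functors $F$ and $G$ can be computed from $\ax$. The only ineffective choice was to decide which sets $N(a,e)$ are empty in Proposition~\ref{higman}. We can avoid it by adding a free generator to each of them, since this adds a free summand to $L_NY$, which $\Sel$ removes.

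\begin{example}
The functor $\Reach$ has type $\Pi\Sigma\Pi$. Starting from Example~\ref{history}, the first $\Pi$ supplies storage for walks, the $\Sigma$ connects walks to their extensions, and the last $\Pi$ tests whether two rows have been merged. By the same theorem, every Datalog query has this type. So do the functors that send a set to the underlying set of its free group, and a graph to the underlying graph of its free category.
\end{example}

\subsection{Finite and Conjunctive Migrations}

\begin{theorem}\label{symmetric}
For finite schemas $C,D$ and a functor $T:\Set^C\to\Set^D$, the following are equivalent:
\begin{enumerate}
\item $T$ is computed by a finite migration;
\item $T$ has a finite specification whose domains and conditions are symmetric Datalog queries;
\item $T$ is computed by a finite migration of type $\Pi\Sigma\Pi$.
\end{enumerate}
For arbitrary schemas $C,D$, the same holds with conjunctive migrations in (1) and (3), and specifications of bounded level in (2).
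\end{theorem}
\begin{proof}
$1\to2$ is Proposition~\ref{closed}. For $2\to3$, apply Proposition~\ref{select} and then part 2 of Proposition~\ref{pack}; the step $\Sel$ is conjunctive, and $D\times\Par$ is finite when $D$ is. The implication $3\to1$ is immediate.
\end{proof}

\subsection{Arbitrary Migrations}

A general $\Pi$ step makes countably many choices at once, so general migrations go beyond the chase. To describe them we name rows by streams.

Let $X_+=\NN+\coprod_cX(c)$. Morphisms of instances act on $X_+$, fixing $\NN$. The letters $\xi,\zeta,\mu$ range over streams in $X_+^{\NN}$. An {\it atom} is a statement of one of the forms
\[
\xi_i=n,\qquad \xi_i\in X(c),\qquad \xi_i=\zeta_j,\qquad f(\xi_i)=\zeta_j,
\]
where $i,j,n\in\NN$ and $f$ is an edge. Ill-sorted atoms are false.

\begin{definition}
A relation between streams is {\it analytic} if it is defined, in all instances $X$, by a formula $\exists\zeta.\ \bigwedge_{n\in\NN}\bigvee_{m\in\NN}\theta_{n,m}$, where $(\theta_{n,m})$ is a computable array of finite conjunctions of atoms.

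A functor $T:\Set^C\to\Set^D$ is {\it analytic}\footnote{The word is used as in effective descriptive set theory, not as in the theory of species.} if there are partial surjections $\nu_d:X_+^{\NN}\rightharpoonup TX(d)$ such that
\begin{itemize}
\item for $h:X\to X'$, if $\nu_d\xi$ is defined then $\nu_d(h\xi)$ is defined and equals $(Th)(\nu_d\xi)$; and,
\item for each edge or identity $v:d\to d'$, the relation ``$\nu_d\xi$ and $\nu_{d'}\xi'$ are defined and $v\,\nu_d\xi=\nu_{d'}\xi'$'' is analytic.
\end{itemize}
We call $\xi$ a {\it code} for $\nu_d\xi$.
\end{definition}

A computable pairing function lets one stream hold a finite or infinite sequence of streams. Analytic relations are therefore closed, uniformly, under computable reindexing and existential quantification. They are closed under c.e.\ conjunctions, by storing the witnesses side by side. They are closed under c.e.\ disjunctions, since
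\[
\bigvee_k\exists\zeta.\bigwedge_n\bigvee_m\theta^k_{n,m}\iff\exists\mu\,\exists\zeta.\bigwedge_n\bigvee_{k,m}\big(\mu_0=k\wedge\theta^k_{n,m}\big).
\]
Finite or empty enumerations can be padded with true or false formulas.

\begin{theorem}\label{analytic}
For schemas $C,D$ and a functor $T:\Set^C\to\Set^D$, the following are equivalent:
\begin{enumerate}
\item $T$ is computed by a migration;
\item $T$ is analytic;
\item $T$ is computed by a migration of type $\Sigma\Pi\Sigma\Pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\to2$. The identity is analytic, with $\nu_c\xi=\xi_0$ when $\xi_0\in X(c)$. By \eqref{steps}, it suffices to show that $L_MT$ and $R_MT$ are analytic when $T$ is analytic and $M$ is enumerable.

A row of $L_MTX$ is the class of a pair $(y,m)$, and we code it by the number of an expression for $m$ followed by a code for $y$. We have $v[y,m]=[y',m']$ exactly when $(y,vm)$ and $(y',m')$ are joined by a finite chain of identifications $(y'',m''u)\sim(uy'',m'')$, with $u$ an edge or an identity. The possible lists of expressions, edges and directions in such a chain form a c.e.\ set. For each list, the existence of suitable intermediate rows is an existentially quantified finite conjunction of analytic relations on their codes. So $L_MT$ is analytic.

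A row of $(R_MTX)(k)$ is a morphism $h:M(k,-)\to TX$. Enumerate the expressions $m_i$ for the rows of $M(k,-)$, and code $h$ by a sequence $(\xi^i)$ of codes for the $h(m_i)$. A sequence is a code exactly when $v\,\nu\xi^i=\nu\xi^j$ for all $i,j$ and all edges or identities $v$ with $v\,m_i=m_j$. For $u:k\to k'$ and codes $(\xi^i)$, $(\zeta^j)$ of $h$, $h'$, we have $uh=h'$ exactly when $\nu\xi^i=\nu\zeta^j$ for all $i,j$ with $m_i=m'_ju$. These are c.e.\ conjunctions of analytic relations. Both codings are natural in $X$.

$2\to3$. For each edge or identity $v:d\to d'$, write its analytic relation as $\exists\zeta.\bigwedge_n\bigvee_m\theta_{n,m}(\xi,\xi',\zeta)$, and put
\[
Z_vX=\{(\xi,\xi',\zeta,\mu)\mid\mu\in\NN^{\NN}\text{ and }\theta_{n,\mu_n}(\xi,\xi',\zeta)\text{ for all }n\}.
\]
Let $U_d=Z_{\id_d}$, and let a member of $U_dX$ name the row coded by its first stream. Every row of $TX(d)$ is named. Let $W_vX$ be the set of $(z,z',z'')\in U_dX\times U_{d'}X\times Z_vX$ such that the first streams of $z$ and $z'$ are the first and second streams of $z''$. By Lemma~\ref{table}, $TX$ is presented by the generators $U_dX$ and the relations $vz=z'$ for $(z,z',z'')\in W_vX$. Let $K$ be the finite schema with tables $U_d$, $W_v$ and two projection edges from each $W_v$. We have defined a functor $Z:\Set^C\to\Set^K$ with $T\cong L_NZ$ for a finitely presented $N$.

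Regard a tuple of streams as a stream of tuples. Then $Z_vX$ is the set of infinite branches of a tree of finite lists. A list of length $\ell$ belongs to this tree when $\mu_0,\dots,\mu_{\ell-1}$ are numbers and, for every $n<\ell$, it satisfies those atoms of $\theta_{n,\mu_n}$ that mention only positions below $\ell$. Likewise $W_vX$ is the set of branches of the tree of triples of such lists, of equal length, that agree as required. The projections are maps of trees.

Let $J$ be the schema of directed graphs with a table of roots. View each tree as a $J$-instance, with the empty list as its one root and an arc from each list to each of its extensions by one entry. We obtain a functor $\op{Tree}:\Set^C\to\Set^{K\times J}$. It has enumerable level. To see this, let the {\it shape} of a list record, for each component of each entry, either its numerical value or its table. For a fixed shape, membership in the tree is either impossible or a finite conjunction of equations between the remaining components, and this can be computed from the shape. Use one generator for each table of $K\times J$ and each possible shape, with that conjunction as its domain; an arc is identified with its longer list. Each edge acts by deleting components, if any, and imposing these equations gives a specification by Lemma~\ref{table}.

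The branches of a tree are the morphisms into it from the rooted ray $0\to1\to2\to\cdots$. So $Z\cong R_M\circ\op{Tree}$ for the enumerable profunctor $M(k,(k',j))=K(k,k')\times\op{Ray}(j)$. By Theorem~\ref{chase},
\[
T\ \cong\ L_N\circ(R_M\circ\Sel)\circ\Delta_G\Sigma_F\circ\Str .
\]
The bracketed functor is $R_{M'}$ for a composite $M'$ of enumerable profunctors. Proposition~\ref{higman} now gives a migration of type $\Sigma\Pi\Sigma\Pi$.

The implication $3\to1$ is immediate.
\end{proof}

\section{Lower Bounds}\label{lower}

In this section we show that the normal forms cannot be shortened, and that the infinite intermediate instances in Theorem~\ref{chase} cannot be avoided.

\subsection{The Number of Kan Extensions}

\begin{theorem}\label{optimal}\leavevmode
\begin{enumerate}
\item There is a functor of finite level such that every migration computing it, over any schemas, has $\Pi\Sigma\Pi$ as a subsequence of its type.
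\item There is an analytic functor such that every migration computing it has $\Sigma\Pi\Sigma\Pi$ as a subsequence of its type.
\end{enumerate}
\end{theorem}
\begin{proof}
1. An instance on $\Gr+\Gr$ is a pair of marked graphs. Let $TX$ be a point if the following program holds, and empty otherwise; primed variables refer to the second graph:
\[
\top=P(\op{at}\,s,\op{at}\,s'),\qquad P(\op{from}\,e,\op{from}\,e')=P(\op{to}\,e,\op{to}\,e'),\qquad P(\op{at}\,t,\op{at}\,t')=\goal .
\]
On a pair of paths the two arguments of $P$ move in step. Hence
\begin{equation}\label{meet}
T\Big(\coprod_{n\in I}\Line_n,\ \coprod_{n\in I'}\Line_n\Big)\neq\varnothing\iff I\cap I'\neq\varnothing .
\end{equation}

A type without the subsequence $\Pi\Sigma\Pi$ lies in $\Sigma^*\Pi^*\Sigma^*$. A migration of such a type would give $T\cong L_NR_ML$, where $L$ preserves sums and $M$ is countable. Then $TX\neq\varnothing$ exactly when there is a morphism $M(k,-)\to LX$ for one of the finitely many tables $k$ at which $N$ is nonempty. One such $k$ must work for $X=(\Line_n,\Line_n)$ for infinitely many values $n_0<n_1<\cdots$ of $n$.

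Let $M_0,M_1,\dots$ be the connected components of $M(k,-)$; there are at most countably many. The component $M_i$ maps to
\[
L(\Line_{n_i},\Line_{n_i})\cong L(\Line_{n_i},\varnothing)+L(\varnothing,\Line_{n_i}).
\]
Being connected, it maps to $LX_i$, where $X_i$ is one of $(\Line_{n_i},\varnothing)$ and $(\varnothing,\Line_{n_i})$. So $M(k,-)$ maps to $L(\coprod_iX_i)$, and $T(\coprod_iX_i)\neq\varnothing$. No length occurs on both sides of $\coprod_iX_i$, which contradicts \eqref{meet}.

2. We use the classical fact that there is a uniformly computable sequence of trees $\tau_n\subseteq\NN^*$ for which $Q=\{n\mid\tau_n\text{ has an infinite branch}\}$ is not $\Pi^1_1$~\cite[Ch.~16]{Rogers}. Let $D$ be the free schema on edges $0:*\to\Nat$, $\op{succ}:\Nat\to\Nat$ and $l,r:\Nat\to\op{V}$. Let $W$ be the $D$-instance with one generator $\bullet$ in table $*$ and the relations $p_n\bullet=q_n\bullet$ for $n\in Q$, where $p_n=l\circ\op{succ}^n\circ0$ and $q_n=r\circ\op{succ}^n\circ0$. Then $p_n\bullet=q_n\bullet$ holds exactly for $n\in Q$. The constant functor $T:\Set\to\Set^D$ with value $W$ is analytic, since its rows can be coded by numbers and
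\[
n\in Q\iff\exists\zeta.\ \bigwedge_\ell\ \bigvee_{w\in\tau_n,\ |w|=\ell}\ (\zeta_0=w_0\wedge\dots\wedge\zeta_{\ell-1}=w_{\ell-1}).
\]

A type without the subsequence $\Sigma\Pi\Sigma\Pi$ lies in $\Pi^*\Sigma^*\Pi^*\Sigma^*$. A migration of such a type would give $T\cong R_ML_NR_{M'}L_{N'}$, with all four profunctors enumerable. Evaluate it at $\varnothing$. The instance $L_{N'}\varnothing$ is empty, so $R_{M'}L_{N'}\varnothing$ has at most one row in each table. Its image $Y$ under $L_N$ therefore has a c.e.\ presentation, and $W\cong R_MY$. Thus $n\in Q$ exactly when every morphism $h:M(*,-)\to Y$ satisfies $h(m\,p_n)=h(m\,q_n)$ for all rows $m$ of $M(\op{V},-)$. Such morphisms are represented by the functions between numbers of expressions that satisfy an arithmetical condition. This makes $Q$ a $\Pi^1_1$ set, a contradiction.
\end{proof}

\subsection{Terminating Migrations}

Call a migration {\it terminating} if, on every finite input, each of its steps has a finite result. Its schemas may be infinite, and its $\Pi$ steps need not be conjunctive. We first show that a $\Pi$ step with finite input and output has a substitute of bounded level that is exact on that input.

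\begin{lemma}\label{approx}
Let $M$ be a profunctor between schemas, and let $Y$ be a finite instance such that $R_MY$ is finite. There are a functor $R'$ of bounded level and a natural transformation $R_M\to R'$ that is invertible at $Y$.
\end{lemma}
\begin{proof}
Write $M_k=M(k,-)$ and treat its rows as variables. A {\it fragment} of $M_k$ is a finite set of rows together with finitely many equations $f(x)=x'$ between them that hold in $M_k$. It is {\it adequate} for a subset $\bar z$ of its rows if each of its solutions in $Y$ agrees on $\bar z$ with some morphism $M_k\to Y$. Every finite $\bar z$ has an adequate fragment. Indeed, $\bar z$ has finitely many assignments in $Y$, and by compactness of a product of finite sets, each one that does not extend to $M_k$ is excluded by finitely many equations.

Since there are finitely many morphisms $M_k\to Y$, some finite set $\bar z_k$ separates them. Choose a fragment $\phi_k(\bar x_k)$ adequate for $\bar z_k$. An edge $u:k\to k'$ induces $u^*:M_{k'}\to M_k$. Choose a fragment $\phi_u$ of $M_k$ that contains $\phi_k$ and $u^*\phi_{k'}$ and is adequate for $\bar x_k\cup u^*\bar x_{k'}$. Specify $R'$ by generators $g_k(\bar x_k)$ with domains $\phi_k$, and relations
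\begin{align}
\phi_k(\bar x_k)\wedge\phi_k(\bar x'_k)\wedge\bar z_k=\bar z'_k\ &\Rightarrow\ g_k(\bar x_k)=g_k(\bar x'_k),\label{same}\\
\phi_u\ &\Rightarrow\ u\,g_k(\bar x_k)=g_{k'}(u^*\bar x_{k'}).\label{act}
\end{align}
There are finitely many of each, so $R'$ has bounded level by Lemma~\ref{logic}. The assignment $h\mapsto g_k(h\bar x_k)$ commutes with edges by \eqref{act}, and defines a natural transformation $R_M\to R'$.

At $Y$, send $g_k(\bar a)$ to the unique morphism $M_k\to Y$ that agrees with $\bar a$ on $\bar z_k$. This respects \eqref{same} by definition, and \eqref{act} by the adequacy of $\phi_u$. The resulting map $R'Y\to R_MY$ is a left inverse of the component at $Y$. By \eqref{same} the other composite fixes every generator, so it is the identity too.
\end{proof}

Let $\Two$ be the $\Gr$-instance with vertices $0$ and $1$, arcs $0\to0$, $0\to1$ and $1\to1$, start $1$, and end $0$. Note that $\Reach(\Two)=\varnothing$.

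\begin{lemma}\label{design}
Let $\cP$ be a program over $\Gr$ of finite width, with any number of equations, whose goal has empty context. If $\cP$ holds on every $\Line_n$, then it holds on $\Two$.
\end{lemma}
\begin{proof}
Let $k$ be the width, and suppose that $\cP$ fails on $\Two$. A {\it colouring} of $\Line_n$ is a map $\chi$ from its vertices to $\{0,1\}$ that gives the first vertex colour $1$ and the last colour $0$. An arc $e$ is {\it bad} if it is coloured $1\to0$; let $b_e(\chi)\in\{0,1\}$ indicate this. A colouring defines a morphism to $\Two$ from the subinstance obtained by deleting the bad arcs.

For a generator $P$ and rows $\bar a$ of $\Line_n$, let $f_{P(\bar a)}(\chi)=1$ if $\bar a$ contains no bad arc and $P(\chi\bar a)=\top$ in $\den{\cP}\Two$. Let it be $0$ otherwise. Then $f_\top=1$ and $f_{\goal}=0$. Suppose that $\omega=\omega'$ is an equation of $\cP$ evaluated at a tuple $\bar c$ of at most $k$ rows. The difference $f_\omega-f_{\omega'}$ depends only on the colours of the at most $2k$ vertices in or incident to $\bar c$, and it vanishes if $\bar c$ contains no bad arc. Split it according to the first bad arc in $\bar c$, and sum along a chain from $\top$ to $\goal$. For every $n\geq1$ we obtain an identity of functions on colourings
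\begin{equation}\label{null}
1=\sum_i b_{e_i}h_i,\qquad\text{each $h_i$ depending on at most $2k$ vertices.}
\end{equation}

We now construct, for each $j\geq0$, a signed measure $\pi_j$ on the colourings of some path. It will have total mass $1$ and satisfy $\int b_eh\,d\pi_j=0$ for all arcs $e$ and all $h$ that depend on fewer than $j$ vertices. Integrating \eqref{null} against $\pi_{2k+1}$ then gives $1=0$.

For $j=0$ the vanishing condition is vacuous, and we take the unique colouring of $\Line_1$. Given $\pi=\pi_j$, join two copies of its path by an arc, and put
\[
\pi_{j+1}=\pi\otimes\delta_0+\delta_1\otimes\pi-\pi\otimes\pi,
\]
where $\delta_0,\delta_1$ are the point masses at the constant maps. This has mass $1$ and is supported on colourings. The joining arc is coloured $0\to0$, $1\to1$ and $0\to1$ in the three terms, so it is never bad.

By linearity we may assume that $h=h_1h_2$ is a monomial in at most $j$ colours, with $h_1$ and $h_2$ referring to the two copies. For $e$ in the first copy,
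\[
\int b_eh\,d\pi_{j+1}=\int b_eh_1\,d\pi\cdot\int h_2\,d(\delta_0-\pi).
\]
If $h_2$ is constant, the second factor vanishes. Otherwise $h_1$ involves fewer than $j$ vertices, and the first factor vanishes. For $e$ in the second copy the integral is $\int h_1\,d(\delta_1-\pi)\cdot\int b_eh_2\,d\pi$, which vanishes in the same way.
\end{proof}

\begin{theorem}\label{noreach}
Consider a migration from $\Gr$ to $1$ in which every $\Pi$ step either is conjunctive, or has finite input and finite output when the migration is run on $\Two$. If its result is nonempty on every $\Line_n$, then its result is nonempty on $\Two$. In particular, no terminating migration and no conjunctive migration agrees with $\Reach$ on all finite instances.
\end{theorem}
\begin{proof}
Let $T$ be the composite. Replace each non-conjunctive $\Pi$ step by the functor of Lemma~\ref{approx}, taken at the instance that this step receives in the run on $\Two$. We obtain a functor $T'$ and, by horizontal composition, a natural transformation $T\to T'$ that is invertible at $\Two$. By Theorem~\ref{symmetric}, each replacement is computed by a conjunctive migration. Hence so is $T'$, which therefore has bounded level.

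By Lemma~\ref{logic}, the query ``$T'X\neq\varnothing$'', which is $\bigvee_g\exists\bar x_g.\,\phi_g$, is defined by a program of finite width. It holds on every $\Line_n$, because $T\Line_n$ is nonempty and maps to $T'\Line_n$. By Lemma~\ref{design} it holds on $\Two$, and $T\,\Two\cong T'\,\Two$.
\end{proof}

\section{Conclusion: Kan Extensions and the Chase}

The comparison between functorial data migration and the chase depends on what is allowed between the input and the output. If intermediate instances may be infinite, then three Kan extensions express every cartesian chase. All dependence on the theory can be placed in a single functor $\Delta_G\Sigma_F$, so the left Kan extensions studied in~\cite{MSW} are a universal case of the problem to which that paper reduces them. If intermediate instances must be finite, then no number of Kan extensions expresses directed reachability, although a Datalog chase does. Adding the chase to a system that materializes each step of a migration therefore increases its expressive power.

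The normal forms are statements about expressiveness, and we make no claim that they are efficient. Two questions remain. We have a lower bound for terminating migrations over infinite schemas, but no exact description of the functors they compute. It would also be useful to extend the results to schemas with attributes, where some values are constants that may not be merged.

\end{document}
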